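# A short proof of the pseudopower expansion theorem for strongly regular generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bonnans and Sulem showed that a strongly regular solution of a perturbed generalized equation, with $C^\infty$ data in Banach spaces, has a pseudopower expansion of every order. We prove this by one estimate and one induction, without invoking Robinson's implicit function theorem. The partial sums are, up to truncation errors, the iterates of a contraction whose ratio is of the order of the perturbation. The admissible range of the parameter depends on the order, and an example shows that this cannot be avoided. For analytic data one range serves for all orders and the series converges. If the graph of the multivalued operator is a finite union of convex sets, the expansion is a Taylor expansion, and for analytic data the solution is an analytic function of the small nonnegative parameter.

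**Key Words:** generalized equations, strong regularity, pseudopower expansion, chord method, sensitivity analysis.

## 1 Introduction

Consider the minimization of a smooth function $f(\cdot,\varepsilon)$ over a closed convex set $K$, where $\varepsilon\ge0$ is a small parameter. The stationary points solve

$$\nabla f(x,\varepsilon)+N_K(x)\ni0,$$

with $N_K$ the normal cone. Since $N_K$ is not smooth, a solution need not have a Taylor expansion. One can still expand $\nabla f$, leave $N_K$ untouched, and solve the resulting inclusions one order after another. This produces a *pseudopower expansion*

$$x^0+\varepsilon x^1(\varepsilon)+\varepsilon^2x^2(\varepsilon)+\cdots,$$

whose coefficients are bounded functions of $\varepsilon$. The technique is found in Bensoussan [1]. Bonnans and Sulem [2, Theorem 2.1] justified it at all orders for generalized equations that are strongly regular in the sense of Robinson [9].

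Their proof, the only one known to us, has three parts. The solution is obtained by quoting Robinson's theorem. A first induction bounds the coefficients, by comparing the equations of two consecutive orders through a recursion for the Taylor coefficients of the data. A second induction bounds the remainder, by expanding the equation at the exact solution.

The first aim of this paper is to replace these three parts by a single mechanism. The equation of order $k$ is one step of a fixed point iteration, performed with an error $O(\varepsilon^{k+1})$. One inequality, (2.4) below, shows both that the iteration map is a contraction and that each step gains a power of $\varepsilon$. Boundedness of the coefficients then follows by subtraction, and no formula for the Taylor coefficients is needed. The outside tools are the contraction principle and Taylor's formula.

The iteration itself is classical. The contraction is the one used by Robinson [9]; see also Dontchev and Rockafellar [6]. As an algorithm it is the chord method, studied for generalized equations by Uko [12], and inexact Newton steps are treated in [5]. For ordinary equations, Corless and Fillion [3] present regular perturbation series as an iteration with frozen derivative. Our contribution is to read the recursion of [2] in this way. One quantifier in the statement printed in [2] has to be corrected, as we explain in Remark 2.2.

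The second aim is to draw some consequences, none of which is needed for the main proof. For analytic data the pseudopower series converges. In the polyhedral case we recover the Taylor expansions of [2], and obtain analyticity without the complementarity, second order or dimension hypotheses used there. For nonlinear programs, earlier results in this direction are due to Jittorntrum [7] at first order and to Malanowski [8] for convex problems.

## 2 Expansion of a strongly regular solution

Let $Z$ and $E$ be Banach spaces and $N$ any multivalued operator from $Z$ to $E$. We study

$$F(z,\varepsilon)+N(z)\ni0 \tag{VI$_\varepsilon$}$$

near a solution $z^0$ of $(VI_0)$, where $F:Z\times\mathbb R^+\to E$ is $C^\infty$ near $(z^0,0)$. After a translation, $z^0=0$. Put

$$A:=F'_z(0,0),\qquad G(z):=F(0,0)+Az+N(z),\qquad R(z,\varepsilon):=F(0,0)+Az-F(z,\varepsilon).$$

Then $R(0,0)=0$, $R'_z(0,0)=0$, and $(VI_\varepsilon)$ reads

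$$G(z)\ni R(z,\varepsilon). \tag{2.1}$$

**Definition 2.1** (Robinson [9]) *The solution $z^0=0$ is strongly regular if there are neighborhoods $\mathcal V$ of $0$ in $Z$ and $\mathcal O$ of $0$ in $E$, and $\beta>0$, with the following property. For each $\delta\in\mathcal O$ the inclusion $G(z)\ni\delta$ has exactly one solution $S(\delta)$ in $\mathcal V$, and $S$ is $\beta$-Lipschitz on $\mathcal O$.*

In particular $S(0)=0$.

Given vectors $z^1,\dots,z^k$, let $\Phi^k(z^1,\dots,z^k;\cdot)$ be the Taylor polynomial of order $k$, at $t=0$, of $t\mapsto F(tz^1+\dots+t^kz^k,t)$. Denote the partial sums by

$$u^0:=0,\qquad u^k:=\varepsilon z^1+\dots+\varepsilon^kz^k.$$

For fixed $\varepsilon>0$, once $z^1,\dots,z^{k-1}$ are known, the coefficient $z^k=z^k(\varepsilon)$ is defined by

$$\Phi^k(z^1,\dots,z^k;\varepsilon)+N(u^k)\ni0. \tag{2.2}$$

This is equation (2.5) of [2].

Substitute $F=F(0,0)+Az-R$ in (2.2). The affine part is its own Taylor polynomial. In the argument of $R$ the term $t^kz^k$ may be dropped: since $R'_z(0,0)=0$, it contributes only $O(t^{k+1})$. Thus (2.2) is equivalent to

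$$G(u^k)\ni\delta^k, \tag{2.3}$$

where $\delta^k$ is the value at $t=\varepsilon$ of the Taylor polynomial of order $k$ of

$$t\mapsto R(tz^1+\dots+t^{k-1}z^{k-1},t).$$

In what follows, $O(\cdot)$ refers to $\varepsilon\downarrow0$, with constants that may depend on $k$.

**Theorem 2.1** *Let $z^0=0$ be a strongly regular solution of $(VI_0)$. There are a closed ball $B$ centered at $z^0$ and positive numbers $\varepsilon_0\ge\varepsilon_1\ge\cdots$ such that:*

*(i) For $\varepsilon\in[0,\varepsilon_0]$, $(VI_\varepsilon)$ has exactly one solution $z^\varepsilon$ in $B$, and $z^\varepsilon=z^0+O(\varepsilon)$.*

*(ii) For $k\ge1$ and $\varepsilon\in(0,\varepsilon_k]$, (2.2) has exactly one solution $z^k(\varepsilon)$ with $u^k\in B$, and $z^k(\cdot)$ is bounded on $(0,\varepsilon_k]$.*

*(iii) For every $k$,*

$$z^\varepsilon=z^0+\varepsilon z^1(\varepsilon)+\dots+\varepsilon^kz^k(\varepsilon)+O(\varepsilon^{k+1}).$$

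**Proof** Since $R$ and $R'_z$ vanish at the origin, the mean value theorem gives $M,r>0$ such that, whenever $\|u\|,\|v\|,\varepsilon\le s\le r$,

$$\|R(u,\varepsilon)-R(v,\varepsilon)\|\le Ms\|u-v\|,\qquad \|R(0,\varepsilon)\|\le M\varepsilon. \tag{2.4}$$

Let $B$ be the closed ball of radius $r$. Reduce $r$ so that $\beta Mr\le\frac12$, $B\subset\mathcal V$ and $R(B\times[0,r])\subset\mathcal O$.

(i) Let $\varepsilon\le\varepsilon_0:=\min\{r,\,r/(2\beta M)\}$. By (2.1), the solutions in $B$ are the fixed points of $T_\varepsilon:=S(R(\cdot,\varepsilon))$. By (2.4) with $s=r$, this map is $\frac12$-Lipschitz on $B$, and $\|T_\varepsilon(0)\|\le\beta M\varepsilon\le r/2$. So it maps $B$ into itself and has a unique fixed point $z^\varepsilon$. From $\|z^\varepsilon\|\le\frac12\|z^\varepsilon\|+\beta M\varepsilon$ we get $z^\varepsilon=O(\varepsilon)$.

(ii) and (iii) Suppose that $z^1,\dots,z^{k-1}$ are bounded and that $u^{k-1}-z^\varepsilon=O(\varepsilon^k)$. For $k=1$ this is (i). Then

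$$\delta^k=R(u^{k-1},\varepsilon)+O(\varepsilon^{k+1})=R(z^\varepsilon,\varepsilon)+O(\varepsilon^{k+1}). \tag{2.5}$$

The first equality is Taylor's formula. Its remainder is uniform because $z^1,\dots,z^{k-1}$ are bounded and the derivatives of $R$ up to order $k+1$ are bounded near the origin. The second equality is (2.4) with $s=O(\varepsilon)$, which applies because $u^{k-1}$ and $z^\varepsilon$ are $O(\varepsilon)$.

By (2.5), $\delta^k\to0$. So, for small $\varepsilon$, (2.3) has exactly one solution in $B$, namely $u^k=S(\delta^k)$. As $z^\varepsilon=S(R(z^\varepsilon,\varepsilon))$, applying $S$ to (2.5) gives

$$u^k-z^\varepsilon=O(\varepsilon^{k+1}),$$

which is (iii). Finally,

$$\varepsilon^kz^k=(u^k-z^\varepsilon)-(u^{k-1}-z^\varepsilon)=O(\varepsilon^k),$$

so $z^k$ is bounded on some interval $(0,\varepsilon_k]$. $\square$

**Remark 2.1** The graph of $N$ is assumed closed in [2]; this was not used. The expansion of order $k\ge1$ requires only that $F$ be $C^{k+1}$. Moreover, the proof uses nothing about $\delta^k$ except the first equality in (2.5). The conclusions therefore persist if each $\delta^k$ is computed with an error $O(\varepsilon^{k+1})$.

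**Remark 2.2** The statement in [2] names a single $\varepsilon_0$ for all orders, whereas its proof takes $\varepsilon$ small anew at each order. For $C^\infty$ data a single threshold need not exist.

To see this, let $Z=E=\mathbb R$, let $N$ be the normal cone to $(-\infty,1]$, and let $F(z,\varepsilon)=h(\varepsilon)-z$. Here $h$ is a $C^\infty$ function with Taylor series $\sum_{j\ge1}j!\,\varepsilon^j$, which exists by Borel's lemma. The solution $z^0=0$ is strongly regular, with $S(\delta)=-\delta$. Equation (2.2) reads

$$u^k-\sum_{j=1}^kj!\,\varepsilon^j\in N(u^k),$$

and forces $\sum_{j=1}^kj!\,\varepsilon^j\le u^k\le1$. For any fixed $\varepsilon>0$ this is impossible when $k$ is large.

In this example $z^k(\varepsilon)=k!$ for small $\varepsilon$. So the neighborhood in (ii) must be understood to contain the partial sums, rather than the coefficients as printed in [2]. Theorem 2.1 is the theorem of [2] with these two points set right.

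A single threshold does exist for analytic data, as Cauchy's method of majorants shows. We call $F$ *analytic* if, near the origin,

$$R(z,t)=\sum_{n,j\ge0}t^jR_{nj}(z,\dots,z),$$

where $R_{nj}$ is continuous and $n$-linear, and $m(s,t):=\sum_{n,j}\|R_{nj}\|s^nt^j$ is finite for small $s,t>0$.

**Proposition 2.1** *If, in Theorem 2.1, $F$ is analytic, then all the $\varepsilon_k$ can be taken equal to one number $\bar\varepsilon>0$. For $0<\varepsilon\le\bar\varepsilon$ the series $z^0+\sum_{k\ge1}\varepsilon^kz^k(\varepsilon)$ converges absolutely to $z^\varepsilon$.*

**Proof** Since $R_{00}=0$ and $R_{10}=0$, we have $m(s,0)=O(s^2)$ as $s\to0$. Choose $s\le r$, and then $\bar\varepsilon\le\varepsilon_0$, so small that $\beta m(s,\bar\varepsilon)\le s$, the closed ball of radius $s/\beta$ lies in $\mathcal O$, and the series represents $R$ for $\|z\|\le s$, $t\le\bar\varepsilon$. Fix $\varepsilon\in(0,\bar\varepsilon]$.

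Let $\rho^i$ be the sum of the terms $R_{nj}(z^{l_1},\dots,z^{l_n})$ with $j+l_1+\dots+l_n=i$ and $l_1,\dots,l_n\ge1$. It involves only $z^1,\dots,z^{i-1}$, and $\delta^k=\sum_{i\le k}\varepsilon^i\rho^i$. Set $\delta^0:=0$.

Suppose that $z^1,\dots,z^{k-1}$ exist and $\sum_{l<k}\varepsilon^l\|z^l\|\le s$. Then

$$\sum_{i\le k}\varepsilon^i\|\rho^i\|\le m(s,\varepsilon)\le s/\beta,$$

so $u^k=S(\delta^k)$ exists and lies in $B$. For $i\le k$,

$$\varepsilon^i\|z^i\|=\|S(\delta^i)-S(\delta^{i-1})\|\le\beta\varepsilon^i\|\rho^i\|,$$

whence $\sum_{l\le k}\varepsilon^l\|z^l\|\le s$.

By induction all the coefficients exist, and the series converges absolutely to some $u\in B$. Rearranging an absolutely convergent series gives $\delta^k\to R(u,\varepsilon)$. Hence $u=T_\varepsilon(u)$, that is, $u=z^\varepsilon$. The bounds in (ii) and (iii) extend to $(0,\bar\varepsilon]$: away from $\varepsilon=0$ they hold simply because all partial sums lie in $B$. $\square$

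## 3 The polyhedral case: Taylor expansion and analyticity

We keep the hypotheses of Theorem 2.1 and add:

**(H)** *The graph of $N$ is a finite union of convex sets.*

This holds for $N=N_K$ when $K$ is defined by continuous linear equalities and finitely many continuous linear inequalities. Indeed, $N_K(z)$ depends only on which inequalities are active at $z$, and the points of $K$ with a given active set form a convex set. No surjectivity condition is needed.

The first lemma adapts to Banach spaces a familiar finite dimensional fact (see Rockafellar and Wets [10, Chapter 2]). The second is an elementary property of continuous selections (for these, see Scholtes [11]).

**Lemma 3.1** *Under (H), there are continuous linear maps $L_1,\dots,L_q:E\to Z$ such that $S(\delta)\in\{L_1\delta,\dots,L_q\delta\}$ for all $\delta$ near $0$.*

**Proof** Take a closed ball $D\subset\mathcal O$ centered at $0$ with $S(D)\subset B$. The graph of $S|_D$ is

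$$\{(\delta,z)\in D\times B:\ \delta-F(0,0)-Az\in N(z)\},$$

a finite union of convex sets. It is closed because $S$ is continuous, so these sets may be replaced by their closures. Hence $D$ is a finite union of closed convex sets $D_j$ on each of which $S$ is affine.

The $D_j$ with empty interior are nowhere dense. The union of the others is therefore dense in $D$, and being closed it equals $D$. On each of these, $S$ is the restriction of a continuous affine map defined on $E$. Near $0$ only the $D_j$ containing $0$ occur, and for them the affine map is linear, since $S(0)=0$. $\square$

**Lemma 3.2** *Let $w_1,\dots,w_q$ be convergent power series in $\varepsilon$ with coefficients in $Z$. Suppose that, for small $\varepsilon>0$, $w$ is continuous and $w(\varepsilon)\in\{w_1(\varepsilon),\dots,w_q(\varepsilon)\}$. Then $w$ coincides with a single $w_j$ for small $\varepsilon>0$.*

**Proof** We may assume that the series are distinct. Their values are then pairwise distinct at every point of some interval $(0,a]$. The relatively closed sets $\{w=w_j\}$ partition this interval, which is connected. $\square$

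**Theorem 3.1** *Assume (H) and the hypotheses of Theorem 2.1.*

*(i) Each $z^k(\varepsilon)$ is constant for small $\varepsilon>0$. Thus $z^\varepsilon$ has a Taylor expansion of every order at $\varepsilon=0^+$.*

*(ii) If $F$ is analytic, then $z^\varepsilon$ is the sum of a convergent power series for small $\varepsilon\ge0$.*

**Proof** (i) Suppose that $z^1,\dots,z^{k-1}$ are constant for small $\varepsilon$. Then $\delta^k$ is a polynomial in $\varepsilon$ of degree at most $k$, vanishing at $0$. By Lemmas 3.1 and 3.2, $u^k=S(\delta^k)$ equals one of the polynomials $L_j\delta^k$ for small $\varepsilon$. So $u^k-u^{k-1}$ is a polynomial of degree at most $k$, and it is $O(\varepsilon^k)$ by Theorem 2.1. It is therefore a constant vector times $\varepsilon^k$.

(ii) We use the analytic implicit function theorem in Banach spaces [4, §15]: if $H$ is analytic near $(0,0)$, $H(0,0)=0$ and $H'_z(0,0)$ is invertible, then the zeros of $H$ near the origin form the graph of an analytic function of $\varepsilon$.

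It applies to $H(z,\varepsilon)=z-L_jR(z,\varepsilon)$, for which $H'_z(0,0)$ is the identity, and gives a function $w_j$. By Lemma 3.1, $z^\varepsilon\in\{w_1(\varepsilon),\dots,w_q(\varepsilon)\}$ for small $\varepsilon$. Since $T_\eta$ is $\frac12$-Lipschitz,

$$\|z^\varepsilon-z^\eta\|\le2\beta\|R(z^\varepsilon,\varepsilon)-R(z^\varepsilon,\eta)\|,$$

so $z^\varepsilon$ is continuous in $\varepsilon$. Lemma 3.2 concludes the proof. $\square$

**Remark 3.1** Consider, in untranslated coordinates, the case $z=(x,y)\in X\times\mathbb R^p$ and $N(z)=\{0\}\times N_{\mathbb R^p_+}(y)$. Then $(VI_\varepsilon)$ says

$$F(z,\varepsilon)=(0,\mu),\qquad y\ge0,\quad \mu\ge0,\quad y^t\mu=0.$$

The multiplier $\mu^\varepsilon$ is a component of $F(z^\varepsilon,\varepsilon)$, so it inherits the conclusions of Theorem 3.1.

Let $\tilde y_i$ and $\tilde\mu_i$ be the Taylor polynomials of order $k-1$ of $y_i^\varepsilon$ and $\mu_i^\varepsilon$. By the equation of order $k-1$, they are nonnegative for small $\varepsilon$ and at least one of them is the zero polynomial. Let $\psi^k$ be the coefficient of $t^k$ in $\Phi^k(z^1,\dots,z^{k-1},0;t)$. A fixed vector $z^k=(x^k,y^k)$ solves (2.2) for all small $\varepsilon$ if and only if $Az^k+\psi^k=(0,\mu^k)$ with, for each $i$,

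$$\begin{cases}y_i^k=0&\text{if }\tilde\mu_i\not\equiv0,\\ \mu_i^k=0&\text{if }\tilde y_i\not\equiv0,\\ y_i^k\ge0,\ \ \mu_i^k\ge0,\ \ y_i^k\mu_i^k=0&\text{otherwise.}\end{cases}$$

By Theorems 2.1(ii) and 3.1(i), this system has exactly one solution. Up to the sign convention for $\mu$, it is system (3.3) of [2].

## 4 Application to optimality systems

Let $X$ and $Y$ be Banach spaces, and consider

$$\min_{x\in X}f(x,\varepsilon);\qquad g_1(x,\varepsilon)=0\ \text{in }Y,\qquad g_2(x,\varepsilon)\le0\ \text{in }\mathbb R^p,$$

with Lagrangian $\mathcal L=f+\langle\lambda_1,g_1\rangle+\lambda_2^tg_2$. Its optimality system is $(VI_\varepsilon)$ with

$$z=(x,\lambda_1,\lambda_2),\qquad F=(\nabla_x\mathcal L,-g_1,-g_2),\qquad N(z)=\{0\}\times\{0\}\times N_{\mathbb R^p_+}(\lambda_2).$$

This operator satisfies (H), so Theorem 3.1 gives the following.

**Corollary 4.1** *Let $f,g_1,g_2$ be $C^\infty$, and let $(x^0,\lambda^0)$ be a strongly regular solution of the optimality system at $\varepsilon=0$. Then the nearby solution $(x^\varepsilon,\lambda^\varepsilon)$ of the perturbed system has a Taylor expansion of every order at $\varepsilon=0^+$. If the data are analytic, it is the sum of a convergent power series for small $\varepsilon\ge0$.*

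The corollary concerns stationary points. Their identification with local minimizers is a separate result, Theorem 4.1 of [2], which we neither use nor reprove.
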